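\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\eps}{\varepsilon}

\title{\emph{Multi-Prize Lottery Tickets in One Pass}:\\ A Short Proof That Random Binary Networks\\ Contain Accurate Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dk} showed that a ReLU network with bounded weights can be approximated by pruning a random binary network of twice the depth. Their proof approximates a weight, then a neuron, then a layer, and finally the network, dividing up the error and the failure probability at every level. In this paper, we replace that hierarchy by one observation:

\emph{A rounded layer is a list of signed paths, and each random hidden neuron supplies the next path on the list with probability $1/4$.}

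\noindent The theorem then follows from the lower tail of one binomial variable per layer. The complete proof takes about a page and uses no probabilistic estimate beyond Markov's inequality and a union bound over the layers. It recovers the original width and sparsity bounds, constants included, under fewer hypotheses. We use the gain term that the original proof constructs, since the one printed in its statement admits a counterexample. A second short argument establishes the smaller width announced in the informal version of the theorem, for every input dimension and sparsity.
\end{abstract}

\section{Introduction}

Pruning and binarization are two standard ways to reduce the cost of a neural network. Following the lottery ticket hypothesis of \citet{fc}, \citet{ram} found experimentally that pruning can even take the place of weight training. \citet{malach} gave an explanation for continuous random weights. \citet{dk} extended it to weights that are random signs, scaled by a gain term. Their result is the mathematical content of the \emph{Multi-Prize Lottery Ticket Hypothesis}: a random network contains subnetworks that are at once accurate, untrained and binary.

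The proof of this result reserves a block of hidden neurons for every target weight, and half of that block for each of two sign patterns.\footnote{Appendix~\ref{sec:related} reviews earlier work and attributes the ideas used here.} Every half-block must contain enough suitable neurons. Most of the argument goes into setting up these blocks, tracking their errors and joining them together. We show that no reservation is needed.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{One-Pass Pruning.} \emph{List the signed paths that make up a rounded layer. Visit the hidden neurons in order, and keep a neuron exactly when its signs match the next path on the list. On average, four neurons are spent per path.}}}
\end{center}

\paragraph{Contributions.}
First, we give a self-contained proof of the main theorem of \citet[Theorem~2]{dk}. It has no partition into blocks, no single-weight or single-neuron stage, and no union bound over weights. Its random step is exact, so the only error is that of rounding the target. Second, we prove the informal version of that result (their Theorem~1), whose width follows from the formal bound only when the number of nonzero weights per neuron is bounded.

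\paragraph{Results.}
Consider a target of depth $\ell$ and width $n$, with at most $s$ nonzero weights per neuron. For error $\eps$ and failure probability $\delta$, the original theorem asks for hidden width
\begin{equation}\label{eq:dk}
k\ \ge\ ns\left\lceil \frac{32\ell\sqrt{ns}}{\eps}+16\log\frac{2ns\ell}{\delta}\right\rceil .
\end{equation}
With the original gain, one pass needs only $k\ge 32\ell(ns)^{3/2}/\eps+8\log(\ell/\delta)$. A larger gain divides the first term by $\sqrt s$. Our second argument needs width $O(\ell n^{3/2}/\eps+n\log(\ell/\delta))$.

\section{One-Pass Tickets: Theory and Algorithm}

We state the results informally and then describe the pruning rule. Complete proofs are in Appendices~\ref{sec:main} and~\ref{sec:pairs}. The first of these suffices for the main theorem.

\subsection{Proving That the Tickets Exist}

The question is the following: \emph{How many random neurons must be inspected before a rounded target layer can be assembled from them?}

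\begin{theorem}[Informal statement of Theorems~\ref{thm:main} and~\ref{thm:pairs}]
Fix a ReLU network of depth $\ell$ and width $n$ with bounded weights, at most $s$ of them nonzero per neuron. With probability at least $1-\delta$, a suitably scaled random binary network of depth $2\ell$ and width $O(\ell sn^{3/2}/\eps+\log(\ell/\delta))$ can be pruned in one pass to approximate it within $\eps$. With a different pruning rule, width $O(\ell n^{3/2}/\eps+n\log(\ell/\delta))$ suffices.
\end{theorem}

\begin{proof}[Sketch of Proof]
Round each weight matrix to $\gamma Z$, where $\gamma$ is the gain and $Z$ is an integer matrix. For small $\gamma$ this changes the output by at most $\eps$. The ReLU $\sigma$ satisfies $y=\sigma(y)-\sigma(-y)$, so $Zx$ is a sum of $2N$ terms $\pm\sigma(\pm x_j)e_a$, where $N=\sum_{a,j}|Z_{aj}|$ and $e_a$ is a standard basis vector. Each term is a path from input $j$ to output $a$ with two prescribed signs. A fresh neuron has these signs with probability $1/4$, so $O(N+\log(\ell/\delta))$ neurons supply all the terms. For the second bound, we prune two neurons so that their inputs are opposite. Such a pair acts linearly and can carry many weights at once.
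\end{proof}

\subsection{Finding the Tickets}

Algorithm~\ref{alg:scan} prunes the two layers that replace one target layer. Here $B_{hj}$ is the sign on the edge from input $j$ to hidden neuron $h$, and $U_{ha}$ is the sign on the edge from $h$ to output $a$. The masks of $B$ and $U$ are $M$ and $\tilde M$.

\begin{algorithm}[ht]
\caption{One-pass pruning}\label{alg:scan}
\begin{algorithmic}[1]
\STATE \textbf{Input}: A list of terms $u\,\sigma(bx_j)e_a$ with $u,b\in\{-1,+1\}$; sign matrices $B,U$ with $k$ rows.
\STATE Set $M\gets0$ and $\tilde M\gets0$.
\FOR{$h=1$ to $k$, as long as the list is nonempty}
\STATE Let $u\,\sigma(bx_j)e_a$ be the first term on the list.
\IF{$(U_{ha},B_{hj})=(u,b)$}
\STATE Set $\tilde M_{ha}\gets1$ and $M_{hj}\gets1$, and remove that term.
\ENDIF
\ENDFOR
\STATE \textbf{Output}: The masks $M,\tilde M$ if the list is empty, and failure otherwise.
\end{algorithmic}
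\end{algorithm}

\section{Discussion and Implications}

The existence of multi-prize tickets comes down to counting successes in independent trials of probability $1/4$.

\paragraph{Algorithmic.}
Algorithm~\ref{alg:scan} reads two signs per hidden neuron and never revises a decision. Like the original construction, it needs the target weights. It gives no guarantee for methods that learn the masks from data.

\paragraph{Theoretical.}
The factor $ns$ multiplying the logarithm in (\ref{eq:dk}) is the price of reserving neurons for individual weights, and it disappears with the blocks. The entrywise bounds on the target are also unnecessary for (\ref{eq:dk}), because the length of the list depends only on the sum of the absolute weights.

\appendix

\section{Existence of an Accurate Binary Subnetwork}\label{sec:main}

Let $d,n,s,\ell$ be positive integers and let $\eps,\delta\in(0,1)$. We write $\sigma(y)=\max\{0,y\}$, applied coordinatewise. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_0$ counts nonzero entries. Logarithms are natural. A \emph{random sign matrix} has independent entries uniform on $\{-1,+1\}$.

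Put $n_0=d$, $n_1=\dots=n_{\ell-1}=n$ and $n_\ell=1$. Matrices $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ define the network
\[
F_W(x)=W^{(\ell)}\sigma\bigl(W^{(\ell-1)}\cdots\sigma(W^{(1)}x)\bigr).
\]
Let $B^{(i)}\in\{\pm1\}^{k\times n_{i-1}}$ and $U^{(i)}\in\{\pm1\}^{k\times n_i}$ be independent random sign matrices. Given $0/1$ masks $M^{(i)},\tilde M^{(i)}$ of the same shapes and a gain $\gamma>0$, the pruned network is
\begin{equation}\label{eq:G}
G=g^{(\ell)}\circ\sigma\circ\cdots\circ\sigma\circ g^{(1)},\qquad
g^{(i)}(x)=(\tilde M^{(i)}\odot U^{(i)})^{\top}\sigma\bigl(\gamma(M^{(i)}\odot B^{(i)})x\bigr),
\end{equation}
where $\odot$ is the entrywise product. For a whole network, $\|M\|_0$ and $\|\tilde M\|_0$ are summed over the layers.

If $X$ is binomial with $q$ trials and success probability $\rho$, and $m\ge0$, then Markov's inequality gives
\begin{equation}\label{eq:tail}
P(X<m)\le 2^m\,\mathbb E\,2^{-X}=2^m(1-\rho/2)^q\le e^{m-\rho q/2}.
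\end{equation}

\begin{lemma}[One pass]\label{lem:scan}
Fix $Z\in\mathbb Z^{p\times r}$ and let $N=\sum_{a,j}|Z_{aj}|$. Let $B\in\{\pm1\}^{k\times r}$ and $U\in\{\pm1\}^{k\times p}$ be independent random sign matrices. With probability at least $1-e^{2N-k/8}$, there are masks with $\|\tilde M\|_0=\|M\|_0=2N$ such that
\[
(\tilde M\odot U)^{\top}\sigma\bigl((M\odot B)x\bigr)=Zx\qquad\text{for all }x\in\mathbb R^r.
\]
\end{lemma}

\begin{proof}
The identity
\[
Zx=\sum_{a,j}|Z_{aj}|\,\sgn(Z_{aj})\bigl(\sigma(x_j)-\sigma(-x_j)\bigr)e_a
\]
writes $Zx$ as a sum of $2N$ terms $u\,\sigma(bx_j)e_a$ with $u,b\in\{\pm1\}$, counted with repetition. Run Algorithm~\ref{alg:scan} on this list. A neuron that passes the test in line~5 keeps one edge in each mask and contributes exactly the term that is removed. All other neurons keep no edges. So the masks are as required once the list is empty.

For the analysis, test any neurons left over at the end against $(U_{h1},B_{h1})=(1,1)$. The test put to neuron $h$ is determined by rows $1,\dots,h-1$ of $B$ and $U$, and it prescribes two fair signs in row $h$. Given the earlier rows, it is passed with probability $1/4$. The number $X$ of passes is therefore binomial with parameters $k$ and $1/4$. The algorithm fails only if $X<2N$, and (\ref{eq:tail}) bounds the probability of this event.
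\end{proof}

The effect of rounding is controlled by a standard estimate \citep[cf.][]{malach}.

\begin{lemma}[Perturbation]\label{lem:pert}
If $\|W^{(i)}\|_2\le1$ and $\|V^{(i)}-W^{(i)}\|_2\le\eps/(2\ell)$ for all $i$, then $|F_V(x)-F_W(x)|\le\eps$ whenever $\|x\|_2\le1$.
\end{lemma}

\begin{proof}
Put $\eta=\eps/(2\ell)$. Let $v_i$ and $w_i$ be the outputs of layer $i$ in the two networks, with $v_0=w_0=x$, and let $\Delta_i=\|v_i-w_i\|_2$. Since $\sigma$ is $1$-Lipschitz and fixes $0$, we have $\|w_i\|_2\le1$ and
\[
\Delta_i\le\|V^{(i)}(v_{i-1}-w_{i-1})\|_2+\|(V^{(i)}-W^{(i)})w_{i-1}\|_2\le(1+\eta)\Delta_{i-1}+\eta .
\]
As $\Delta_0=0$, this gives $\Delta_\ell\le(1+\eta)^\ell-1\le e^{\eps/2}-1\le\eps$.
\end{proof}

The main theorem follows from these two lemmas.

\begin{theorem}\label{thm:main}
Fix a target $F_W$ in which every $W^{(i)}$ has $\|W^{(i)}\|_2\le1$ and at most $s$ nonzero entries per row. Suppose that
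\begin{equation}\label{eq:k}
0<\gamma\le\frac{\eps}{2\ell\sqrt{ns}}\qquad\text{and}\qquad k\ge\frac{16n\sqrt s}{\gamma}+8\log\frac{\ell}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, there are masks such that
\[
\sup_{\|x\|_2\le1}|G(x)-F_W(x)|\le\eps\qquad\text{and}\qquad\|\tilde M\|_0=\|M\|_0\le\frac{2\ell n\sqrt s}{\gamma}.
\]
In particular, for the gain $\gamma_0=\eps/(2\ell s\sqrt n)$, the width (\ref{eq:dk}) suffices and $\|\tilde M\|_0=\|M\|_0\le4ns\ell^2\sqrt{ns}/\eps$.
\end{theorem}

\begin{proof}
Round the entries of $W^{(i)}/\gamma$ toward zero to get an integer matrix $Z^{(i)}$. The difference $\gamma Z^{(i)}-W^{(i)}$ has at most $ns$ nonzero entries, each of magnitude at most $\gamma$. Hence
\begin{equation}\label{eq:round}
\|\gamma Z^{(i)}-W^{(i)}\|_2\le\|\gamma Z^{(i)}-W^{(i)}\|_F\le\gamma\sqrt{ns}\le\eps/(2\ell).
\end{equation}
A row of $W^{(i)}$ has Euclidean norm at most $1$ and at most $s$ nonzero entries, so its absolute values sum to at most $\sqrt s$. Thus $N_i:=\sum_{a,j}|Z^{(i)}_{aj}|\le n\sqrt s/\gamma$, and (\ref{eq:k}) gives $e^{2N_i-k/8}\le\delta/\ell$.

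By Lemma~\ref{lem:scan} and a union bound over the layers, with probability at least $1-\delta$ there are masks with $\|\tilde M^{(i)}\|_0=\|M^{(i)}\|_0=2N_i$ and $g^{(i)}(x)=\gamma Z^{(i)}x$ for all $i$ and $x$. Summing over $i$ gives the sparsity bound. Moreover $G=F_{\gamma Z}$, so (\ref{eq:round}) and Lemma~\ref{lem:pert} give the error bound.

Finally, $\gamma_0\le\eps/(2\ell\sqrt{ns})$ and $n\sqrt s/\gamma_0=2\ell ns\sqrt{ns}/\eps$. So for $\gamma=\gamma_0$, condition (\ref{eq:dk}) implies (\ref{eq:k}), and the sparsity bound takes the stated form.
\end{proof}

The last sentence of Theorem~\ref{thm:main} is Theorem~2 of \citet{dk}, without its entrywise hypotheses and with the misprints listed in Appendix~\ref{sec:compare} corrected. The largest gain allowed in (\ref{eq:k}) lowers the required width to $32\ell sn^{3/2}/\eps+8\log(\ell/\delta)$.

\section{A Width Independent of Sparsity and Input Dimension}\label{sec:pairs}

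The informal theorem of \citet{dk} announces width $O(\ell n^{3/2}/\eps+\ell n\log(\ell n/\delta))$. For a dense target with $s=n$, however, (\ref{eq:dk}) is at least $32\ell n^3/\eps$. Here we obtain the announced width for all $s$ and $d$, under the hypotheses of their formal theorem. The proof uses only (\ref{eq:tail}), Markov's inequality and Lemma~\ref{lem:pert}.

\begin{theorem}\label{thm:pairs}
Let $F_W$ be as in Theorem~\ref{thm:main}. Suppose also that its weights have magnitude at most $1/\sqrt s$ in the first layer and at most $1/\sqrt n$ in the others. There is a gain $\gamma$, depending only on $\eps,\ell,n,s$, such that if
\[
k\ge 2n\left\lceil\frac{256\,\ell\sqrt n}{\eps}+32\log\frac{\ell}{\delta}\right\rceil,
\]
then with probability at least $1-\delta$ there are masks for which $\sup_{\|x\|_2\le1}|G(x)-F_W(x)|\le\eps$.
\end{theorem}

\begin{proof}
Put $m=4\ell\sqrt n/\eps$ and $q=\lceil64m+32\log(\ell/\delta)\rceil$, so that $k\ge2nq$. Fix a layer $i$ and omit its superscript. Let $t=s$ if $i=1$, and $t=n$ otherwise. Then $W$ has at most $nt$ nonzero entries, each of magnitude at most $1/\sqrt t$. Set $\gamma_i=1/(m\sqrt t)$ and round $W/\gamma_i$ toward zero to get $Z$. Then
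\[
|Z_{aj}|\le m,\qquad\|\gamma_iZ\|_F^2\le n,\qquad\|\gamma_iZ-W\|_F\le\frac{\sqrt n}{m}=\frac{\eps}{4\ell}.
\]

Give each output $a$ its own $q$ pairs of hidden neurons, all pairs being disjoint. A pair $(h,h')$ belonging to $a$ \emph{fits} a nonzero entry $Z_{aj}$ of sign $b$ if
\[
(U_{ha},U_{h'a},B_{hj},B_{h'j})=(1,-1,b,-b).
\]
For a fixed entry, the pairs fit independently with probability $1/16$. If at least $|Z_{aj}|$ pairs fit, choose exactly that many and keep these four edges of each. Otherwise, \emph{drop} the entry. After treating all entries, prune every edge that was not kept.

A pair may be chosen for several entries $Z_{aj}$, say those with $j\in J$. Before the gain is applied, its two neurons receive $y=\sum_{j\in J}\sgn(Z_{aj})x_j$ and $-y$. The pair therefore adds $\sigma(y)-\sigma(-y)=y$ to output $a$ and nothing to the other outputs. Summing over the pairs,
\[
(\tilde M\odot U)^{\top}\sigma\bigl((M\odot B)x\bigr)=\hat Zx,
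\]
where $\hat Z$ is $Z$ with the dropped entries set to zero.

By (\ref{eq:tail}), each entry is dropped with probability at most $e^{m-q/32}$. Hence $\mathbb E\|\gamma_i(\hat Z-Z)\|_F^2\le ne^{m-q/32}$. Markov's inequality and $m^2\le e^m$ give
\[
P\left(\|\gamma_i(\hat Z-Z)\|_F>\frac{\sqrt n}{m}\right)\le m^2e^{m-q/32}\le e^{2m-q/32}\le\frac{\delta}{\ell}.
\]
So with probability at least $1-\delta$, the matrices $V^{(i)}=\gamma_i\hat Z^{(i)}$ satisfy $\|V^{(i)}-W^{(i)}\|_2\le\eps/(2\ell)$ for every $i$. Take $\gamma=(\gamma_1\cdots\gamma_\ell)^{1/\ell}$. Positive homogeneity of $\sigma$ gives $G=\gamma^\ell F_{\hat Z}=F_V$, and Lemma~\ref{lem:pert} completes the proof.
\end{proof}

\section{Comparison with the Printed Statement}\label{sec:compare}

Theorem~2 of \citet{dk} has two evident misprints that affect our notation. The shape of the first weight matrix is transposed, and the input condition $\|x\|_2\le1$ is missing its right-hand side.

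A third point concerns the gain, which is printed as $\eps$. In their Lemma~1, the gain equals the error tolerance. On the way from the theorem down to that lemma, the tolerance is divided by $2\ell$, then by $\sqrt n$, and then by $s$. The network built by their proof therefore has gain $\gamma_0=\eps/(2\ell s\sqrt n)$, the value in Theorem~\ref{thm:main}.

This correction is necessary, because the statement with gain $\eps$ already fails for $\ell=1$, at every width. Take $d=n=s=25$, $\gamma=\eps=1/2$ and $F(x)=\frac18\sum_jx_j$. This target meets all the hypotheses. For any signs and masks, (\ref{eq:G}) gives $G(x)-G(-x)=\frac12\langle z,x\rangle$ for some $z\in\mathbb Z^{25}$. Therefore
\[
(G-F)(x)-(G-F)(-x)=\langle c,x\rangle,\qquad\text{where}\quad |c_j|=\left|\frac{z_j}{2}-\frac14\right|\ge\frac14 .
\]
Since $\|c\|_2\ge5/4$, the error at one of the two points $\pm c/\|c\|_2$ is at least $5/8>\eps$.

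\section{Related Work}\label{sec:related}

\subsection{Pruning Continuous Weights}

\paragraph{Reserved neurons.}
\citet{malach} introduced the simulation of one layer by two through the identity $y=\sigma(y)-\sigma(-y)$, along with the weight--neuron--layer scheme. Lemma~\ref{lem:pert} is a form of their error propagation argument.

\paragraph{Pooled and shared neurons.}
The closest precedent for Lemma~\ref{lem:scan} is the batch sampling of \citet{orseau}. They let a neuron rejected for one weight serve another, by sorting neurons into buckets and showing that every bucket fills. The idea of pooling the neurons of a layer is theirs. Our scan realizes it without buckets, by the familiar greedy search for a given subsequence in a random word. \citet{pensia} obtain logarithmic overparameterization from random subset sums, sharing each hidden neuron among outputs. In Theorem~\ref{thm:pairs}, neurons are shared among inputs instead, which removes the dependence on $d$.

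\subsection{Pruning Quantized Weights}

\paragraph{Binary weights.}
The theorem reproved here is due to \citet{dk}, as is the representation of a rounded weight by repeated paths, each available with probability $1/4$. Theirs is the only earlier proof at depth $2\ell$ that we know of. \citet{sree} first round the whole target and then represent the integer network exactly, and we follow that order. They also note that some scaling of the signs is unavoidable. Their binary-expansion gadgets need only polylogarithmic overhead in width, but they multiply the depth by a logarithmic factor, so their result does not give the present theorem.

\paragraph{Finer grids.}
\citet{kn} work at depth $2\ell$ with random weights on a grid whose mesh shrinks with the error. Their proof combines a discrete subset-sum theorem with the weight--neuron--layer scheme.

\subsection{Mirrored Neurons}

Pairs of ReLU neurons with opposite weights underlie the ``looks linear'' initialization of \citet{bal}, and \citet{burk} uses such an initialization in lottery ticket constructions. In Theorem~\ref{thm:pairs} the initial signs are independent, and the mirrored pairs are produced by pruning.

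\end{document}
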